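# The Logarithmic Cost of Guaranteed Accuracy in Closed-Loop Identification

Claude

*Autonomous unpublished manuscript*

*Abstract*—The Sign-Perturbed Sums (SPS) method gives distribution-free confidence regions that are exact at each fixed sample size and shrink almost surely. These two properties do not tell the user when to stop collecting data. We determine how many observations are needed for a region of prescribed volume and prescribed confidence, when the noise is only conditionally symmetric and the regressors come from unknown feedback. Let $\nu$ be the sample size suggested by asymptotic theory with all constants known. In every dimension, and at all sufficiently high confidence levels, the answer is $\nu+\Theta(\ln\nu)$. The upper bound is attained on regular systems by a procedure whose guarantee needs no moment, stability or excitation condition. With two or more parameters, the lower bound holds even for Gaussian noise of known variance. In that case, prescribing a Euclidean radius in place of a volume makes the extra cost polynomial.

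## I. INTRODUCTION

An identification experiment is usually run to reach a given accuracy. The user would like to fix both the size of the uncertainty region and the probability that it contains the true system, and then stop as early as possible.

The SPS method of Csáji, Campi and Weyer [2] achieves an exact probability under independent symmetric noise. The same authors proved that its regions eventually become as small as desired [1]. Later work covers asymptotic shape [3], shrinkage rates [4], ARX systems [5], and closed loops with a model of the controller [6]. However, exactness holds at a deterministic sample size, while the time at which the region becomes small depends on the noise realization, as noted in [1]. So the two results do not combine into a guarantee of both size and confidence.

For a normal mean, such a guarantee was obtained by Stein [7]. Simons [8] showed that not knowing the variance costs a bounded number of observations. Without normality, the Chow–Robbins rule [9] is valid only asymptotically, and the guarantee in [10] needs i.i.d. data and a kurtosis bound. A scalar autoregressive parameter can be estimated by stopping on the observed information [11], [12], but this gives no distribution-free coverage for finite samples.

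For adaptively collected data, reweighting restores asymptotic normality [13], [14]. Self-normalized bounds [15] hold for finite samples but lose efficiency at first order. Recent betting constructions [16], [17] match the Gaussian width to first order for a scalar mean. The fixed-sample sign-flip regions of [18] have a relative excess width of order $n^{-1/2}$.

We give a procedure for linear regression that is valid under arbitrary, unknown feedback. On regular systems it uses $O(\ln\nu)$ more observations than the classical sample size $\nu$. We also prove that this order cannot be improved. To our knowledge, both bounds are new.

Section II presents the procedure and its guarantee. Section III states the sample size bounds, and Section IV applies them to a closed-loop system. The appendices contain the proofs.

## II. A SEQUENTIAL SIGN-PERTURBATION METHOD

### A. Problem Setting

We observe $(\varphi_t,Y_t)$ for $t=1,2,\dots$, where

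$$Y_t=\varphi_t^\top\theta^*+N_t,\qquad\theta^*\in\mathbb R^d.$$

Write $e_t(\theta)=Y_t-\varphi_t^\top\theta$. Let $\hat\theta_t$ be the least-squares estimate, and put

$$R_t=\frac1t\sum_{s\le t}\varphi_s\varphi_s^\top,\qquad \hat\Sigma_t=\frac1t\sum_{s\le t}e_s(\hat\theta_t)^2\varphi_s\varphi_s^\top.$$

Fix $p\in(0,1)$ and $\varepsilon>0$, and let $\mathcal V_\varepsilon$ be the volume of a Euclidean ball of radius $\varepsilon$. A *procedure* is a stopping time $\tau$ together with a measurable region $\Theta$ computed from the first $\tau$ observations. Both may use independent randomization. We require

$$\operatorname{vol}\Theta\le\mathcal V_\varepsilon,\qquad \mathbb P(\tau<\infty,\ \theta^*\notin\Theta)\le1-p.\tag{1}$$

Let $z^2$ be the $p$-quantile of the $\chi^2_d$ distribution. If $R_t\to R$ and the noise variance is $\sigma^2$, the asymptotic confidence ellipsoid reaches the volume $\mathcal V_\varepsilon$ at the sample size

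$$\nu\triangleq\frac{z^2\sigma^2}{\varepsilon^2(\det R)^{1/d}}.$$

### B. Main Assumption

**A1** *For some filtration $\{\mathcal F_t\}$, $\varphi_t$ is $\mathcal F_{t-1}$-measurable, $N_t$ is $\mathcal F_t$-measurable, and the law of $N_t$ given $\mathcal F_{t-1}$ is symmetric about zero.*

This includes the setting of [1]. It also allows unstable ARX systems, unknown nonlinear or adaptive controllers, and noise whose size depends on the past.

### C. Intuitive Idea

SPS ranks an observed sum among its sign-perturbed versions. Under feedback, changing one sign changes the whole future, which we cannot recompute without knowing the controller. We therefore work backward in time. Once the contribution of the future has been turned into a Gaussian vector of known covariance, its law no longer depends on the current sign. That sign can then be perturbed on its own.

Let $\psi(u,v)$ be the median of the density proportional to $e^{-us-vs^2/2}$ on $0\le s\le2$, and set

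$$g(u,v)=\sqrt{1+v}\,\psi(u,v)+\frac{u}{1+\sqrt{1+v}}.$$

For $x,a\in\mathbb R^d$ and a matrix $r\succ0$, define

$$\Gamma(x;a,r)=x+g(a^\top r^{-1}x,\ a^\top r^{-1}a)\,a.$$

If $X\sim\mathcal N(0,r)$ and $\alpha$ is an independent random sign, then $\Gamma(X;\alpha a,r)$ is exactly $\mathcal N(0,r+aa^\top)$. For small $a$ it differs from $X+\alpha a$ only at fourth order. Iterating $\Gamma$ thus gives an exactly Gaussian statistic that is nearly a weighted normal equation.

The map $\Gamma$ is a quantile transform, a device familiar from strong approximation [19]. Our weights spend a unit covariance budget over the predicted remaining time. This idea is related to the variance-stabilizing weights of [14] and the recalculated bets of [20].

### D. Formal Construction

Choose a constant $K\ge40$ and put

$$\lambda=\ln(e+1/\varepsilon),\qquad\Lambda=\lceil K\lambda\rceil,\qquad\delta=(1-p)e^{-6\lambda}.$$

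Let $z_+^2$ be the $(p+\delta)$-quantile of $\chi_d^2$. We estimate $\nu$ by

$$\nu_t=\frac{z^2(\det\hat\Sigma_t)^{1/d}}{\varepsilon^2(\det R_t)^{2/d}}.$$

**TABLE I. Pseudocode: Data Collection**

1. Collect $t_0=\Lambda$ observations and set $j=1$.
2. At $t=t_{j-1}$, compute $h_j=\nu_t+K\Lambda-t$. If $R_t$ or $\hat\Sigma_t$ is singular, or $h_j\le\Lambda$, or $t+h_j>e^{3\lambda}$, set $J=j-1$ and $T=t$, and go to step 4.
3. Collect $L_j=\min\{t_{j-1},\lfloor h_j/4\rfloor\}$ more observations. They form *stage $j$* and receive the weights $w_t=(h_j\hat\Sigma_{t_{j-1}})^{-1/2}\varphi_t$. Set $t_j=t_{j-1}+L_j$, increase $j$, and return to step 2.
4. Draw an independent vector $\zeta_J\sim\mathcal N(0,I)$.

**TABLE II. Pseudocode: The Statistic $\zeta_0(\theta)$**

For $j=J,\dots,1$, do the following. The variables $r_t$ and $X_t$ are local to the stage.

1. Set $r_{t_{j-1}}=I$. For $t=t_{j-1}+1,\dots,t_j$, let $a_t=w_te_t(\theta)$ if $r_{t-1}-e_t(\theta)^2w_tw_t^\top\succ0$, and $a_t=0$ otherwise. Set $r_t=r_{t-1}-a_ta_t^\top$.
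2. Set $X_{t_j}=r_{t_j}^{1/2}\zeta_j$. For $t=t_j,\dots,t_{j-1}+1$, set $X_{t-1}=\Gamma(X_t;a_t,r_t)$.
3. Set $\zeta_{j-1}=X_{t_{j-1}}$.

We also use a coarse region that is valid at all times. With $\bar\varphi_t=\varphi_t/\max\{1,\|\varphi_t\|\}$ and $\ell_t=d\big(2+\sqrt{\ln(4d^2t^7/\delta^2)}\big)^2$, it is

$$\mathcal C_t=\Big\{\theta:\ \Big\|\sum_{s\le t}\bar\varphi_se_s(\theta)\Big\|^2\le\ell_t\sum_{s\le t}e_s(\theta)^2\Big\}.$$

At time $T$ the procedure forms

$$\Theta_T=\{\theta\in\mathcal C_T:\ \|\zeta_0(\theta)\|\le z_+\}.$$

If $\operatorname{vol}\Theta_T\le\mathcal V_\varepsilon$, it stops and returns $\Theta_T$. Otherwise it returns $\mathcal C_t$ at the first $t>T$ with $\operatorname{vol}\mathcal C_t\le\mathcal V_\varepsilon$.

**Theorem 1:** *Under A1, for all $\varepsilon$, $p$ and $K$, the vector $\zeta_0(\theta^*)$ is exactly standard normal and the procedure satisfies (1). Moreover, $\tau<\infty$ almost surely if $\sum_t(\mathbb EN_t^2)^2/t^2<\infty$ and, almost surely, $\sup_t\|\varphi_t\|<\infty$ and $\liminf_t\lambda_{\min}(R_t)>0$.*

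The noise condition for termination is the variance growth condition of [1]. Theorem 1 is proved in Appendix I.

## III. THE OPTIMAL SAMPLE SIZE

We call a system *$M$-regular*, for $M\ge1$, if it satisfies A1 and the following two conditions.

**A2** *(noise) For some $\sigma\ge1/M$ and all $t$, $\mathbb E[N_t^2\mid\mathcal F_{t-1}]=\sigma^2$ and $\mathbb E[\exp(N_t^2/M^2)\mid\mathcal F_{t-1}]\le2$.*

**A3** *(excitation) $\|\varphi_t\|\le M$, and for some deterministic $R\succeq I/M$ the process $\sum_{s\le t}(\varphi_s\varphi_s^\top-R)$ stays within distance $M$ of a martingale that starts at zero.*

These conditions are used only to bound the sample size. The procedure knows neither $\sigma$ nor $R$, and (1) remains true when the conditions fail.

**Theorem 2:** *Given $M,d,p$, there is a $K_0$ such that each $K\ge K_0$ admits constants $C,\varepsilon_0>0$ with the following property. For all $\varepsilon\le\varepsilon_0$ and all $M$-regular systems,*

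$$\mathbb E\tau\le\nu+C\ln\nu,\qquad p\le\mathbb P(\theta^*\in\Theta)\le p+C\varepsilon^6.$$

The proof is in Appendix II.

For the converse, let $\mathcal S_d$ be the system with i.i.d. standard normal noise and independent regressors drawn uniformly from $\sqrt d\,\mathbf e_1,\dots,\sqrt d\,\mathbf e_d$, where the $\mathbf e_i$ are the coordinate vectors. It is regular, with $R=I$ and $\sigma=1$. Put $H(x)=\mathbb P(\chi_d^2\le z^2x)$ and assume

$$H'(1)<p.\tag{2}$$

This holds for every $p$ if $d\le2$, and for all $p$ close enough to one in any dimension. It excludes the low confidence levels at which one can save data by abandoning the experiment at random.

**Theorem 3:** *Assume (2). There is a $c>0$ such that, for all small $\varepsilon$, every procedure that satisfies (1) for all systems obeying A1 has*

$$\sup_{\theta^*}\mathbb E_{\theta^*}\tau\ge\nu+c\ln\nu\qquad\text{on }\mathcal S_d.$$

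*For $d\ge2$ this remains true if (1) is required only for i.i.d. standard normal noise, with regressors chosen by arbitrary randomized feedback from past data.*

Thus the smallest possible worst-case value of $\mathbb E\tau-\nu$ over $M$-regular systems, with $M\ge\max\{2,\sqrt d\}$, has exact order $\ln(1/\varepsilon)$.

A user who knows that the system is $\mathcal S_d$ needs only $\nu+O(1)$ observations. Indeed, for $n$ near $\nu$, the least-squares ellipsoid of volume $\mathcal V_\varepsilon$ has coverage $\mathbb EH\big(n(\det R_n)^{1/d}/\nu\big)=H(n/\nu)+O(1/\nu)$. For $d\ge2$ the logarithm is therefore already forced by the possibility of feedback. Not knowing the noise law adds nothing to its order.

The next result shows that the shape of the region must be allowed to follow the data.

**Theorem 4:** *Assume (2) and $d\ge2$. If the procedure in Theorem 3 always returns a Euclidean ball of radius $\varepsilon$, then for all small $\varepsilon$,*

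$$\sup_{\theta^*}\mathbb E_{\theta^*}\tau\ge\nu+\nu^{1/20}\qquad\text{on }\mathcal S_d.$$

Theorems 3 and 4 are proved together in Appendix III.

## IV. A CLOSED-LOOP EXAMPLE

Consider

$$Y_t=a^*Y_{t-1}+b^*U_{t-1}+N_t,\qquad\varphi_t=[Y_{t-1},U_{t-1}]^\top,$$

with zero initial conditions and independent symmetric noise. Theorem 1 guarantees (1) for every causal controller.

Now suppose that the controller happens to be $U_t=-fY_t+D_t$, with $|a^*-b^*f|<1$. Let $\{N_t\}$ and $\{D_t\}$ be independent, bounded, centered i.i.d. sequences with positive variances $\sigma^2$ and $\sigma_D^2$.

The regressors are then bounded, and $\mathbb E[\varphi_s\varphi_s^\top\mid\mathcal F_t]-R$ decays geometrically in $s-t$. Adding the sum of these terms over $s>t$ turns the process in A3 into a martingale, so the system is regular. Here

$$\det R=\frac{\sigma_D^2\,(\sigma^2+b^{*2}\sigma_D^2)}{1-(a^*-b^*f)^2}.$$

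For $K$ large enough, a guaranteed region of area at most $\pi\varepsilon^2$ is obtained after an expected number of observations no greater than

$$\frac{2\sigma^2\ln(1/(1-p))}{\varepsilon^2\sqrt{\det R}}+O\Big(\ln\frac1\varepsilon\Big).$$

## V. SUMMARY AND CONCLUSION

A prescribed volume and a prescribed confidence can be guaranteed together under conditional symmetry alone. Compared with the classical sample size, the necessary and sufficient extra cost is logarithmic.

The constants in our two bounds do not match, and the exponent in Theorem 4 is not optimized. The sample size bound, unlike the guarantee, assumes bounded regressors. Evaluating $\zeta_0(\theta)$ takes time linear in $T$, but we have not addressed efficient computation of the volume test.

## APPENDIX I
## PROOF OF THEOREM 1: THE GUARANTEE

**Lemma 5:** *If $X\sim\mathcal N(0,r)$ and $\alpha$ is an independent uniform sign, then $\Gamma(X;\alpha a,r)\sim\mathcal N(0,r+aa^\top)$.*

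*Proof:* The case $a=0$ is trivial. The map commutes with invertible linear changes of coordinates, so take $r=I$ and $a=b\mathbf e_1$ with $b>0$. Only the first coordinate $x$ changes. It becomes $\sqrt{1+b^2}\,x'$, where $x'=x+\alpha b\,\psi(\alpha bx,b^2)$.

By the definition of $\psi$, the point $x'$ bisects the Gaussian mass between $x$ and $x+2\alpha b$. With $\Phi$ the standard normal distribution function,

$$\Phi(x')=F(x+\alpha b),\qquad F(y)=\tfrac12\Phi(y-b)+\tfrac12\Phi(y+b).$$

Since $F$ is the distribution function of $x+\alpha b$, the variable $x'$ is standard normal. It is independent of the other coordinates. $\square$

*Exactness.* Take $\theta=\theta^*$. The stopping time $T$ is bounded. We show by backward induction that $X_t\sim\mathcal N(0,r_t)$ given $\mathcal F_t$, on the event that time $t$ is used. At $T$ this follows from the choice of $\zeta_J$.

Suppose that it holds at $t$. The matrix $r_t$, and the vector $a_t$ up to sign, are determined by $\mathcal F_{t-1}$ and $|N_t|$. Given these, the sign of a nonzero $N_t$ is uniform and independent of $X_t$. Lemma 5 then gives the claim at $t-1$. At a stage boundary, a conditionally standard normal vector is multiplied by the $\mathcal F_{t_j}$-measurable matrix $r_{t_j}^{1/2}$, which preserves the claim. Hence $\zeta_0(\theta^*)\sim\mathcal N(0,I)$.

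*The coarse regions.* We use the mixture argument of [15]. Fix a coordinate $i$ and a time $s$ with $N_s\ne0$. Let $A_t$ and $V_t$ be the sum and the sum of squares of $\bar\varphi_{l,i}N_l$ over $s<l\le t$. Since $\cosh x\le e^{x^2/2}$, the process $\exp(\mu A_t-\mu^2V_t/2)$ is a supermartingale. Average it over $\mu\sim\mathcal N(0,N_s^{-2})$ and apply Ville's inequality. With conditional probability at least $1-\beta$, for all $t\ge s$,

$$A_t^2\le(V_t+N_s^2)\ln\frac{V_t+N_s^2}{N_s^2\beta^2}.$$

Take $\beta=\delta/(2ds^2)$ and a union bound over $i$ and $s$.

Given $t$, put $P_t=\sum_{l\le t}N_l^2$, which we may assume positive. Choose the first $s$ with $|N_s|\ge\max_{l\le t}|N_l|/t$. The terms up to $s$ contribute at most $2\sqrt{P_t}$ to each coordinate, and $V_t+N_s^2\le P_t\le t^3N_s^2$. Therefore

$$\mathbb P(\theta^*\in\mathcal C_t\text{ for all }t)\ge1-\delta.\tag{3}$$

Since $\mathbb P(\|\zeta_0(\theta^*)\|>z_+)=1-p-\delta$, we obtain (1).

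*Termination.* Suppose that $\|\varphi_s\|\le M$ for $s\le t$, with $M\geq 1$, and $R_t\succeq cI$. For $\theta\in\mathcal C_t$ and $\Delta=\theta-\theta^*$,

$$\frac{ct}{M}\|\Delta\|\le\Big\|\sum_{s\le t}\bar\varphi_sN_s\Big\|+\sqrt{\ell_t}\big(\sqrt{P_t}+M\sqrt t\,\|\Delta\|\big).$$

Once $\ell_t/t$ is small enough, this gives

$$\|\Delta\|\le\frac Ct\Big(\Big\|\sum_{s\le t}\bar\varphi_sN_s\Big\|+\sqrt{\ell_tP_t}\Big).\tag{4}$$

The growth condition and the Cauchy–Schwarz inequality give $\mathbb E\|\sum\bar\varphi_sN_s\|^2\le\mathbb EP_t=O(t^{3/2})$. So the bound in (4) tends to zero almost surely along a subsequence, and $\tau<\infty$. $\square$

## APPENDIX II
## PROOF OF THEOREM 2: THE UPPER BOUND

Constants $c,C$, and those in $O(\cdot)$, depend only on $M,d,p$ and *not* on $K$. We first take $K$ large and then $\varepsilon$ small. Note that $\nu\asymp\varepsilon^{-2}$. Matrix norms are spectral norms.

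For the analysis, replace $\varphi_t,\theta,N_t$ by $R^{-1/2}\varphi_t$, $R^{1/2}\theta/\sigma$ and $N_t/\sigma$. Then $R=I$ and $\sigma=1$, and the target volume is that of a ball of radius $z/\sqrt\nu$. The vectors $w_te_t$ take the form $h_j^{-1/2}\big(I+O(\|\hat\Sigma_{t_{j-1}}-I\|)\big)\varphi_te_t$ when that norm is small. The matrix factor is constant within a stage and does not depend on $\theta$.

**Lemma 6:** *For $0\le v\le1$ and $\omega=\min\{1,v+u^2\}$,*

$$|g_u|\le C\omega,\qquad|g_v|\le C(v+|u|),\qquad|g-1|\le C\omega(v+|u|).$$

*Proof:* The function $\psi$ is smooth, with $\psi(u,0)=1-(\ln\cosh u)/u$ and $\psi(-v,v)=1$. Hence $g=1$ and $g_u=g_v=g_{uu}=0$ at the origin. Taylor's theorem gives the bounds for $|u|\le1$.

For $|u|\ge1$ it suffices to show that $\psi_u$ and $\psi_v$ are bounded. A unimodal density on $[0,2]$ is at least $1/4$ at its median. The derivatives of the distribution function in $u$ and $v$ are covariances of bounded variables. Implicit differentiation finishes the proof. $\square$

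### A. A Good Event

Let $\Xi_t$ collect the sums over $s\le t$ of

$$\varphi_s\varphi_s^\top-I,\quad N_s^2\varphi_s\varphi_s^\top-I,\quad N_s^2-1,\quad N_s\varphi_s,\quad N_s\varphi_s^{\otimes3}.$$

Call the first two sums $E_t$ and $E_t'$, and put $m_t=\operatorname{tr}(E_t'-2E_t)/d$ and $\eta_t=1+N_t^2$. By A2 and A3, $\Xi_t$ is within $C$ of a martingale with increments bounded by $C\eta_t$.

Treat the first $\Lambda$ observations as stage $0$, with $t_{-1}=0$. Every stage has $L_j\ge\Lambda/5$. With $t$ ranging over stage $j$, define

$$Z_j=\frac{\max_t\|\Xi_t-\Xi_{t_{j-1}}\|}{\sqrt{L_j}},\qquad U_j=\sup_{\mu\ge0}\Big[\sum_t\eta_t\min\{1,\mu\eta_t\}-C_1\mu L_j\Big].$$

Set both to zero for $j>J$. Conditionally on the past of the stage, Bernstein's maximal inequality gives $\mathbb P(Z_j>y)\le Ce^{-cy^2}$ for $0\le y\le\sqrt\Lambda$. Also, by A2,

$$\mathbb E\big[e^{c\eta_t\min\{1,\mu\eta_t\}}\mid\mathcal F_{t-1}\big]\le1+c\mu\,\mathbb E[\eta_t^2e^{c\eta_t}\mid\mathcal F_{t-1}]\le e^{cC'\mu}.$$

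Take $C_1=C'+1$. Rounding $\mu$ up to a positive multiple of $1/L_j$ and summing shows that $e^{cU_j}$ has conditional mean at most $e^{cC_1}\sum_{i\ge1}e^{-ci}$.

Multiply the conditional exponential moments over the stages and apply Markov's inequality. Together with (3), this gives an event $\mathcal G$ of probability $1-O(\varepsilon^6)$ on which

$$\sum_{j\le40\lambda}\big(\min\{Z_j^2,\Lambda\}+U_j\big)+\|\zeta_J\|^2\le C\lambda\tag{5}$$

and $\theta^*\in\mathcal C_t$ for all $t$. For $K>C$ the truncation at $\Lambda$ is inactive. We work on $\mathcal G$ until the final part of this appendix.

### B. The Stages

Put $x_t=\|\Xi_t\|/t$. For stage endpoints $t<t'$ covered by (5), the Cauchy–Schwarz inequality gives

$$\|\Xi_{t'}-\Xi_t\|\le C\sqrt{\lambda(t'-t)},\qquad x_t\le C\sqrt{\lambda/t}\le C/\sqrt K.$$

Thus $\|\hat\theta_t-\theta^*\|\le Cx_t$ and $\hat\Sigma_t=I+E_t'/t+O(x_t^2)$. It follows that

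$$\nu_t=\nu\big(1+m_t/t+O(x_t^2)\big),\tag{6}$$

$$|\nu_{t'}-\nu_t|\le C\nu\Big(\frac{\|\Xi_{t'}-\Xi_t\|+x_t(t'-t)}{t'}+x_t^2+x_{t'}^2\Big).\tag{7}$$

In particular, the matrices in Table I are nonsingular and $t_{j-1}+h_j\le2\nu\le e^{3\lambda}$.

We claim that $|\nu_{t_j}-\nu_{t_{j-1}}|\le h_j/8$. If $t_{j-1}\le\nu/2$, then $h_j\ge\nu/3$ and (6) suffices. Otherwise (7) bounds the difference by $C(\sqrt{\lambda h_j}+\lambda)$, and $h_j>K\lambda$.

Hence $5h_j/8\le h_{j+1}\le9h_j/8$, and each stage either doubles $t$ or has $h_{j+1}\le0.9h_j$. There are at most $4.4\lambda$ stages of the first kind and $34\lambda$ of the second. So (5) covers all stages, $\Lambda/2\le h_{J+1}\le\Lambda$, and $T\asymp\nu$.

By (6), $|T-\nu|\le C\sqrt{\lambda\nu}$. Applying (6) again gives

$$T=\nu+m_T+K\Lambda+O(\Lambda).\tag{8}$$

Define

$$k_j=\nu_T+K\Lambda-t_j,\qquad\gamma_j=x_{t_{j-1}}+\frac{\|\Xi_T-\Xi_{t_{j-1}}\|+\lambda}{k_{j-1}}.$$

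Then $k_j\ge k_J=h_{J+1}$ and $\gamma_j\le C/\sqrt K$. Apply (7) with $t=t_{j-1}$ and $t'=T$. The term $\nu x_t^2$ is at most $C\lambda$ if $t\ge\nu/2$, and at most $Ck_{j-1}x_t$ otherwise. We obtain

$$|h_j/k_{j-1}-1|\le C\gamma_j.$$

Let $f(s)=Z_j/\sqrt{L_j}$ for $s\in(t_{j-1},t_j)$, so that $\int_0^Tf^2\le C\lambda$. For $s$ in stage $j\ge1$,

$$\gamma_j\le\frac2s\int_0^sf+f(s)+\frac1{T-s}\int_s^Tf+\frac{\lambda}{T-s+k_J}.$$

Hardy's inequality, $\int(s^{-1}\int_0^sf)^2\le4\int f^2$, applied in both time directions, yields $\sum_jL_j\gamma_j^2\le C\lambda$. Consequently

$$b_j^2\triangleq1+Z_j^2+U_j+L_j\gamma_j^2+L_j\lambda/\nu\quad\text{satisfies}\quad\sum_{j=1}^Jb_j^2\le C\lambda.\tag{9}$$

By (4), $\mathcal C_T$ lies in an open ball $\mathcal B$ of radius $C\sqrt{\lambda/\nu}$ about $\theta^*$. All bounds below are uniform over $\theta\in\mathcal B$.

### C. The Size of the Statistic

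Fix a stage and write $L=L_j$, $b=b_j$, $k=k_{j-1}$ and $q=q_j=L/k\le0.3$. Let $V=\sum\varphi_t\varphi_t^\top$ and $S=\sum e_t^2\varphi_t\varphi_t^\top$, with sums over the stage. Then $w_te_t=k^{-1/2}W\varphi_te_t$, where

$$W=I+O(b/\sqrt L),\qquad V=LI+O(b\sqrt L),\qquad S=LI+O(b\sqrt L).$$

All partial sums of $e_t\varphi_t$ and $e_t\varphi_t^{\otimes3}$ within the stage are $O(b\sqrt L)$. Since $b^2\le CL/K$,

$$r\triangleq I-WSW^\top/k=(1-q)I+O(b\sqrt L/k),\qquad \tfrac12I\preceq r\preceq(1-q/2)I.$$

So the safeguard in step 1 of Table II is never used, and $r_{t_j}=r$. Also $\|a_t\|^2\le C\eta_t/k$ and $\sum\|a_t\|^2\le Cq$.

Let $u_t,v_t$ be the arguments of $g$ at time $t$, and let $\omega_t$ be as in Lemma 6. We have $\|a_t\|^2\le v_t\le2\|a_t\|^2\le1$.

Assume inductively that $\|\zeta_j\|^2\le\sqrt K\lambda$. For a large constant $C_2$, put

$$\bar X=2\|\zeta_j\|+C_2b,\qquad\Omega=\Omega_j=q\bar X^2+b^2.$$

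Then $\bar X^2\le Ck/\sqrt K$ and $\Omega\le CL/\sqrt K$.

Suppose that $1+\|X_s\|\le\bar X$ for all $s>t$ in the stage. For these $s$ we have $|u_s|\le2\|a_s\|\bar X$. The definition of $U_j$, with $\mu=\bar X^2/k$, then gives

$$\sum_{s>t}\omega_s\|a_s\|^2\le C\Omega/k.\tag{10}$$

Since $X_t=r^{1/2}\zeta_j+\sum_{s>t}a_s+\sum_{s>t}(g(u_s,v_s)-1)a_s$, Lemma 6 yields

$$\|X_t\|\le(1-q/4)\|\zeta_j\|+C\sqrt q\,b+C\bar X\Omega/k.$$

The last term is at most $q\bar X/40$ for large $K$. Hence $1+\|X_t\|\le\bar X$ throughout the stage, and $\|\zeta_{j-1}\|\le(1-q/5)\|\zeta_j\|+C\sqrt q\,b$. By convexity of the square,

$$\|\zeta_{j-1}\|^2\le(1-q_j/5)\|\zeta_j\|^2+Cb_j^2.$$

With (5) and (9), this gives $\|\zeta_{j-1}\|^2\le C\lambda$, which closes the induction. Summing over $j$ also gives $\sum q_j\|\zeta_j\|^2\le C\lambda$. Therefore

$$\sum_j\Omega_j\le C\lambda.\tag{11}$$

### D. The Jacobian

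Let $G_j=-\partial\zeta_j/\partial\theta$ and $D_j=\|G_j-\sqrt{k_j}\,I\|$. Then $G_J=0$ and $D_J^2=k_J$. Assume inductively that $\|G_j\|\le3\sqrt{k_j}$.

A dot denotes the derivative along a unit direction in $\theta$. We have

$$\|\dot a_t\|\le Ck^{-1/2},\qquad\|\dot r_t\|\le2\sum_s\|a_s\|\|\dot a_s\|\le C,$$

$$|\dot u_t|\le C\big(k^{-1/2}\bar X+\|a_t\|(\bar X+\|\dot X_t\|)\big),\qquad|\dot v_t|\le C\big(k^{-1/2}\|a_t\|+\|a_t\|^2\big).$$

Differentiating the recursion gives

$$\dot X_{t-1}-\dot X_t-\dot a_t=(g-1)\dot a_t+(g_u\dot u_t+g_v\dot v_t)a_t.$$

By Lemma 6 and $\|a_t\|^2\le\omega_t\le C\|a_t\|\bar X$, the norm of the right side is at most

$$Ck^{-1/2}\|a_t\|^2\bar X^2+C\omega_t\|a_t\|^2(\bar X+\|\dot X_t\|).$$

At the end of the stage, $\|\dot r\|\le Cb\sqrt L/k$. So the derivative of $r^{1/2}$ contributes at most $Cb\sqrt L\,\bar X/k\le C\Omega/\sqrt k$ to $\dot X_{t_j}$.

Sum these bounds using (10). Since $\Omega/k$ is small, we first get $\max_t\|\dot X_t\|\le C\sqrt k$, and then

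$$G_{j-1}=k^{-1/2}WV+r^{1/2}G_j+O(\Omega/\sqrt k).\tag{12}$$

Now $k^{-1/2}WV+\sqrt{k_j}\,r^{1/2}=\sqrt k\,I+O(b\sqrt q)$, and $\Omega/\sqrt k\le\sqrt{q\Omega}$. Hence $D_{j-1}\le(1-q/4)D_j+C\sqrt{q\Omega}$, and so

$$D_{j-1}^2\le(1-q_j/4)D_j^2+C\Omega_j.$$

By (11), $D_{j-1}^2\le k_J+C\lambda\le4k_{j-1}$, which closes the induction. Moreover,

$$D_0^2+\sum_jq_jD_j^2\le C\Lambda.\tag{13}$$

### E. The Volume

We next show that the errors just bounded reduce the information only at second order. Define the block matrices

$$P=\big[k^{-1/2}WS^{1/2},\ r^{1/2}\big],\qquad A=\begin{bmatrix}S^{-1/2}V\\G_j\end{bmatrix}.$$

Then $PP^\top=I$, and $PA$ is the main term of (12). The matrix $\Pi=I-P^\top P$ is an orthogonal projection with $\Pi P^\top=0$.

The upper block of $A-\sqrt kP^\top$ is $O(b)$, and its lower block has norm at most $D_j+Cb$. For every vector $y$,

$$\Big\|\Pi\begin{bmatrix}0\\y\end{bmatrix}\Big\|^2=y^\top(I-r)y\le Cq\|y\|^2.$$

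Thus $\|\Pi A\|^2\le C(b^2+qD_j^2)$. We also have $(PA)^\top PA=A^\top A-(\Pi A)^\top\Pi A$ and $VS^{-1}V\succeq2V-S$. Therefore (12) gives

$$G_{j-1}^\top G_{j-1}\succeq G_j^\top G_j+2V-S-C(\Omega_j+q_jD_j^2)I.$$

Sum over $j$ and use (11) and (13). Restoring the first $\Lambda$ observations changes the sum by $O(\Lambda)$. Replacing $e_t(\theta)$ by $N_t$ changes it by $O(\lambda)$. Hence

$$G_0^\top G_0\succeq TI+2E_T-E_T'-C\Lambda I.$$

Since $\|2E_T-E_T'\|^2/T\le C\lambda$, expanding the determinant and using (8) yields

$$|\det G_0|^{2/d}\ge T-m_T-C\Lambda\ge\nu+(K-C)\Lambda\ge\nu z_+^2/z^2.$$

The last step uses $z_+^2/z^2=1+O(\varepsilon^6)$.

By (13), $D_0\le\sqrt{k_0}/2$ on the convex set $\mathcal B$, so $\zeta_0$ is injective there. The change of variables formula now gives $\operatorname{vol}\Theta_T\le\mathcal V_\varepsilon$ in the original coordinates. Thus $\tau=T$ on $\mathcal G$.

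### F. Expectations

Since $T\le e^{3\lambda}$, optional stopping gives $|\mathbb Em_T|\le C$ and $\mathbb Em_T^2\le C\varepsilon^{-3}$. Hence $|\mathbb E[m_T\mathbf 1_{\mathcal G}]|\le C$, and (8) gives

$$\mathbb E[\tau\mathbf 1_{\mathcal G}]\le\nu+(K+C)\Lambda.$$

For $t\ge\varepsilon^{-5}$, Bernstein's inequality shows that $R_t\succeq I/2$, $P_t\le2t$ and $\|\sum\bar\varphi_sN_s\|\le t^{3/4}$, except with probability $Ce^{-c\sqrt t}$. By (4), these inequalities imply $\tau\le t$. Therefore $\mathbb E[\tau\mathbf 1_{\mathcal G^c}]\le\varepsilon^{-5}\mathbb P(\mathcal G^c)+C\le C$.

As $\lambda\le C\ln\nu$, the sample size bound follows. The coverage is at least $p$ by Theorem 1, and at most $p+\delta+\mathbb P(\mathcal G^c)$. $\square$

## APPENDIX III
## PROOFS OF THEOREMS 3 AND 4: THE LOWER BOUNDS

The notation of Appendix II is not carried over. Constants depend only on $d$ and $p$.

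The plan is as follows. Feedback can correlate fluctuations in a late block of data with the estimation error before that block. A valid procedure must move its region to compensate. Different blocks require almost orthogonal corrections, and each correction costs a constant number of observations.

Put $\rho=1+\max\{0,\sup\mathbb E_{\theta^*}\tau-\nu\}$. We may assume $\rho\le2\nu^{1/20}$, since otherwise both theorems hold. We may also enlarge $\Theta$ to have volume exactly $\mathcal V_\varepsilon$.

### A. Efficient Procedures Are Nearly Classical

Following the classical Bayesian argument [21], draw $\theta^*\sim\mathcal N(0,I)$. Let $\mathcal H_t$ be generated by the data up to $t$ and the randomization of the procedure. Let $\bar\theta_t$ be the posterior mean, and put

$$W_t=\sqrt\nu(\theta^*-\bar\theta_t),\qquad Q_t=(I+tR_t)/\nu.$$

The matrix $Q_t$ is diagonal, with $\operatorname{tr}Q_t/d=(t+1)/\nu$. Given $\mathcal H_\tau$, the vector $W_\tau$ has the centered Gaussian density $\phi_{Q_\tau}$ with precision matrix $Q_\tau$. Write $\phi=\phi_I$ and

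$$A=\sqrt\nu(\Theta-\bar\theta_\tau),\qquad B=\{\|w\|\le z\},\qquad\Delta=\int_{A\triangle B}\min\{1,|\|w\|-z|\}\,dw.$$

The sets $A$ and $B$ have equal volume, and $\Delta$ is bounded. Removing a shell of width of order $\sqrt\Delta$ around $\partial B$ shows that $\operatorname{vol}(A\triangle B)\le C\sqrt\Delta$. Also $\int_B\phi-\int_A\phi\ge c\Delta$.

Any set of this volume has $\phi_Q$-mass at most $H((\det Q)^{1/d})\le H(\operatorname{tr}Q/d)$. Applying this to $A$ and to $B$ gives

$$\int_A\phi_{Q_\tau}\le H\Big(\frac{\tau+1}\nu\Big),\qquad\int_A\phi_{Q_\tau}\le H\Big(\frac{\tau+1}\nu\Big)-c\Delta+C\min\{1,\|Q_\tau-I\|^2\}.$$

The function $H$ vanishes at zero, is convex on an initial interval (possibly empty), and has negative second derivative afterwards. So (2) implies

$$H(x)\le p+H'(1)(x-1)-c\min\{1,(x-1)^2\},\qquad x\ge0.$$

Let $\mathbb I=\mathbf 1\{\theta^*\in\Theta\}$, so that $\mathbb E\mathbb I\ge p$. Take expectations in the first bound, and then in the second, using $\mathbb E\max_{t\le2\nu}\|tR_t-tI\|^2\le C\nu$. We obtain

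$$(\mathbb E\mathbb I-p)+\mathbb E\min\{1,(\tau/\nu-1)^2\}+\mathbb E\Delta\le C\rho/\nu.\tag{14}$$

### B. The Constraint Imposed by Feedback

Let $n=\lceil\nu\rceil$, let $L$ be a power of two in $[\nu^{0.9},\nu^{0.92}]$, and put $k=n-2L$. The blocks $(k,k+L]$ are disjoint for different $L$. All estimates below are uniform in $L$. With sums over the block, define

$$\xi=L^{-1/2}\sum(\varphi_{t,1}^2-\varphi_{t,2}^2)\quad(d\ge2),\qquad\xi=L^{-1/2}\sum(N_t^2-1)\quad(d=1).$$

Obtain $\bar\xi$ by clipping $\xi$ at $\pm\ln^2\nu$ and subtracting the mean. By Bernstein's inequality, $\mathbb E|\xi-\bar\xi|=O(1/\nu)$.

Let $f$ be a bounded function. For each $\theta^*$, consider the two laws with densities

$$1\pm\frac{f(W_k)\bar\xi}{\|f\|_\infty\|\bar\xi\|_\infty}$$

with respect to $\mathcal S_d$. For $d\ge2$, they alter only the law of the regressors in the block, as a function of the earlier data. They are thus systems with randomized feedback and i.i.d. standard normal noise. For $d=1$, they alter only the noise magnitudes in the block, so A1 holds. Under both laws $\tau$ is finite and the coverage is at least $p$. By (14),

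$$|\mathbb E[\bar\xi f(W_k)\mathbb I]|\le C\rho\ln^2\nu/\nu.$$

Now clip $\tau$ to the window $n\pm\lfloor\nu^{0.82}\rfloor$, and set $A=B$ whenever this changes $\tau$. By (14), that event has probability $O(\nu^{-0.59})$. We keep the notation for the modified procedure. Since $\sqrt L/\nu\ge\nu^{-0.55}$,

$$\mathbb E[\xi f(W_k)\mathbb I]=o(\sqrt L/\nu),\qquad\mathbb E(\tau/\nu-1)^2+\mathbb E\Delta\le C\rho/\nu.\tag{15}$$

We need an observable version $\xi_0$ of $\xi$. For $d\ge2$ put $\xi_0=\xi$. For $d=1$ let $Z=L^{-1/2}\sum N_t$ over the block, and put $\xi_0=\xi-(Z^2-1)/\sqrt L$. This is a centered and scaled residual sum of squares. In both cases $\xi_0$ is $\mathcal H_{k+L}$-measurable, centered, and has bounded moments of every order.

### C. The Test Functions

Put $y_t=\sqrt\nu(\bar\theta_t-\bar\theta_k)$, so that $W_k=W_t+y_t$. Given the regressors, $y_t$ is a Gaussian martingale with covariance $Q_k^{-1}-Q_t^{-1}$. Hence, in each fixed moment norm, with maxima over the window,

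$$\max_t\big(\|y_t\|^2+\|Q_t-I\|\big)=O(L/\nu),\qquad\max_t\|y_t-y_n\|=O(\nu^{-0.09}).\tag{16}$$

The event that $\|Q_t-I\|>1/2$ at some time between $k$ and the end of the window is exponentially unlikely. As $Q_t\succeq I/\nu$, it contributes negligibly to all expectations below.

Define $F(y,Q)=\int_Bf(w+y)\phi_Q(w)\,dw$ and

$$\mu_i=\Big(\partial_{Q_{ii}}+\tfrac12\partial_{y_i}^2\Big)F(0,I)=\tfrac12\int_B(\phi\,\partial_i^2f-f\,\partial_i^2\phi)=c\int_{\partial B}(w_i\partial_if+w_i^2f).$$

We use the following even functions, whose derivatives of every order are bounded:

- Theorem 3, $d=1$: $f(w)=e^{-w^2/2}$.
- Theorem 3, $d\ge2$: $f(w)=(\|w\|^2-z^2)(w_1^2-w_2^2)e^{-\|w\|^2}$.
- Theorem 4: $f(w)=\cos\omega w_1-\cos\omega w_2$, where $\omega z$ is a positive zero of the Bessel function $J_{d/2}$.

In each case $\sum_i\mu_i=0$, directly in the first case and by exchanging $w_1$ and $w_2$ in the others. In the first two cases $f$ is constant on $\partial B$. In the second, $\mu_1-\mu_2$ is a positive multiple of $\int_{\partial B}(w_1^2-w_2^2)^2$.

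For the third case we use two standard formulas [22]. The integrals $\int_B\cos\omega w_1$ and $\int_{\partial B}(w_1^2-w_2^2)\cos\omega w_1$ are nonzero multiples of $J_{d/2}(\omega z)$ and $J_{d/2+1}(\omega z)$, respectively. By the first formula, $f$ and its derivatives integrate to zero over every translate of $B$. This is the classical failure of the Pompeiu property for balls [23]. In particular $\int_{\partial B}w_i\partial_if=0$. The two Bessel functions have no common positive zero, so the second formula gives $\mu_1\ne\mu_2$ in this case too.

### D. The Correction Forced by One Block

We have $\mathbb E[f(W_k)\mathbb I\mid\mathcal H_\tau]=\int_Af(w+y_\tau)\phi_{Q_\tau}(w)\,dw$. We claim that, for $\|Q-I\|\le1/2$,

$$\int_Af(w+y)\phi_Q(w)\,dw=F(y,Q)+y^\top D+O\big(\Delta+\sqrt\Delta(\|y\|^2+\|Q-I\|)\big),\tag{17}$$

where $D$ depends only on $A$ and $\|D\|^2\le C\Delta$.

For Theorem 3, take $D=\int(\mathbf 1_A-\mathbf 1_B)\phi\nabla f$ and expand the integrand in $y$ and $Q-I$. The term $\int(\mathbf 1_A-\mathbf 1_B)f\phi$ is $O(\Delta)$, because the volumes agree and $f\phi$ is bounded, Lipschitz and constant on $\partial B$.

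For Theorem 4, $A=B+s$ for some vector $s$, and $\min\{1,\|s\|^2\}\le C\Delta$. At $s=0$ and $Q=I$, the gradient of the left side of (17) in $s$ is a multiple of $\int_B\nabla f(w+y)\,dw=0$. So (17) holds with $D=0$.

Next we remove the stopping time from $F$. By Taylor's theorem, the one-step conditional drift of $F(y_t,Q_t)$ is

$$\frac1\nu\sum_i\Big(\partial_{Q_{ii}}+\tfrac12Q_{t,ii}^{-2}\partial_{y_i}^2\Big)F(y_t,Q_t)+O(\nu^{-2}).$$

The sum is even in $y$ and vanishes at $(0,I)$. So the drift is $O\big((\|y_t\|^2+\|Q_t-I\|+1/\nu)/\nu\big)$. The variable $\xi_0$ is known before the window begins. Optional stopping, Hölder's inequality, (15) and (16) give

$$\big|\mathbb E\big[\xi_0\big(F(y_\tau,Q_\tau)-F(y_n,Q_n)\big)\big]\big|\le C\sqrt{\rho/\nu}\;L/\nu=o(\sqrt L/\nu).$$

After multiplication by $\xi_0$, the remainder in (17) has mean $O\big((\rho/\nu)^{3/4}+\sqrt{\rho/\nu}\,L/\nu\big)$. Replacing $y_\tau^\top D$ by $y_n^\top D$ costs $O(\nu^{-0.09}\sqrt{\rho/\nu})$. Both errors are $o(\sqrt L/\nu)$. Thus (15) becomes

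$$-\mathbb E[\xi_0y_n^\top D]=\mathbb E[\xi_0F(y_n,Q_n)]+\mathbb E[(\xi-\xi_0)f(W_k)\mathbb I]+o(\sqrt L/\nu).\tag{18}$$

We now show that the right side equals $(\kappa+o(1))\sqrt L/\nu$ for a constant $\kappa\ne0$.

*The case $d\ge2$.* The second term vanishes. The first is $\mathbb E[\xi\Psi(Q_k,Q_n)]$, where $\Psi(Q,Q')=\mathbb EF(y,Q')$ with $y\sim\mathcal N(0,Q^{-1}-Q'^{-1})$. On diagonal pairs $Q\preceq Q'$ near $(I,I)$, the function $\Psi$ has bounded second derivatives, and $\partial_{Q'_{ii}}\Psi(I,I)=\mu_i$.

Expand $\Psi$ about the mean of $(Q_k,Q_n)$, which tends to $(I,I)$. The remainder contributes $O(1/\nu)$. Moreover,

$$\mathbb E[\xi Q_k]=0,\qquad\mathbb E[\xi Q_n]=\frac{d\sqrt L}{\nu}(\mathbf e_1\mathbf e_1^\top-\mathbf e_2\mathbf e_2^\top).$$

So the claim holds with $\kappa=d(\mu_1-\mu_2)$.

*The case $d=1$.* The first term vanishes, since $\xi_0$ is independent of $y_n$ and $Q_n$ is deterministic. Optional stopping gives

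$$\mathbb E(W_\tau-W_n)^2\le C\,\mathbb E|\tau-n|/\nu\le C\sqrt{\rho/\nu}.$$

For any $s>0$, it follows that

$$\mathbb P\big(\mathbb I\ne\mathbf 1_B(W_n)\big)\le C\big(\mathbb E\sqrt\Delta+s+s^{-2}\sqrt{\rho/\nu}\big).$$

With $s=(\rho/\nu)^{1/6}$ this is $O((\rho/\nu)^{1/6})$. By Hölder's inequality, replacing $\mathbb I$ by $\mathbf 1_B(W_n)$ in (18) costs $O(L^{-1/2}(\rho/\nu)^{1/8})=o(\sqrt L/\nu)$.

The standard normal variable $Z$ is independent of $W_k$ and enters $W_n$ with coefficient $-\sqrt{\nu L}/(n+1)$. Gaussian integration by parts gives

$$\mathbb E[(Z^2-1)f(W_k)\mathbf 1_B(W_n)]=\frac{\nu L}{(n+1)^2}\,\partial_s^2\Big|_{s=0}\int_{B-s}\mathbb Ef(w+y_n)\,\phi_{Q_n}(w)\,dw.$$

The derivative tends to $\kappa=2(f\phi)'(z)\ne0$.

In every case, therefore,

$$\mathbb E[\xi_0y_n^\top D]=-(\kappa+o(1))\sqrt L/\nu,\qquad\kappa\ne0.\tag{19}$$

For balls we have $D=0$, which contradicts (19). The assumption $\rho\le2\nu^{1/20}$ must then fail, and Theorem 4 follows.

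### E. Adding the Blocks

For Theorem 3, note that $D$ does not depend on $L$. There are $m\asymp\ln\nu$ admissible values of $L$. Let

$$U=\sum_L\sqrt{\nu/L}\;\xi_0^{(L)}y_n^{(L)}.$$

By (16), each summand has bounded second moment.

For $d=1$ the summands are orthogonal. Indeed, the centered variables $\xi_0^{(L)}$ are independent of each other and of all the $y_n^{(L)}$, which depend on the noise in each block only through its sum.

For $d\ge2$ and $L'<L$, put $k'=n-2L'$. Then

$$\mathbb E\big[\xi^{(L)}\xi^{(L')}y_n^{(L)\top}y_n^{(L')}\big]=\mathbb E\big[\xi^{(L)}\xi^{(L')}\operatorname{tr}(Q_{k'}^{-1}-Q_n^{-1})\big]=O(\nu^{-1/2}).$$

This holds because $\mathbb E[\xi^{(L)}\xi^{(L')}]=0$ and the trace has standard deviation $O(\nu^{-1/2})$. After normalization, each cross term is $O(\nu^{-0.4})$.

Hence $\mathbb E\|U\|^2\le Cm$ in both cases. By (19), the Cauchy–Schwarz inequality and (15),

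$$c\,\frac{m^2}{\nu}\le\big(\mathbb E[U^\top D]\big)^2\le\mathbb E\|U\|^2\;\mathbb E\|D\|^2\le C\,\frac{m\rho}{\nu}.$$

Thus $\rho\ge c\ln\nu$, which proves Theorem 3. $\square$
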